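# Change-point analysis: a direct proof of the null limit of the Hankel and Laplace transform statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lukić and Milošević on the limiting null distributions of their Hankel and Laplace transform change-point statistics. It covers every distribution on $[0,\infty)$ and the full range of both tuning parameters. Each statistic is a maximum of squared norms of linear combinations of independent vectors in a Hilbert space. When these vectors are Gaussian, it is exactly the maximum of the limit process over a grid. We pass to Gaussian vectors by Lindeberg's replacement method, applying Taylor's formula to one explicit test function. The proof uses no central limit theorem, invariance principle, tightness argument or spectral truncation.

**Keywords:** Hankel transform · Laplace transform · weighted CUSUM · Lindeberg's method

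Tests for a change in distribution are applied to economic, meteorological and financial records, where a parametric model is often unavailable. One way to build such a test is to split the sample at every possible point, measure the distance between the empirical integral transforms of the two parts, and take the largest weighted distance. This was done for characteristic functions in [8] and for Hankel transforms of matrix data in [11]. Lukić and Milošević [12] treated the Hankel and Laplace transforms of non-negative observations. Their Theorem 1 gives the limiting null distributions for every weight exponent $\gamma\in(0,1]$.

Two routes to such limits are available. The proof sketched in [12], which follows [8, 11], splits the statistic into four terms, the main one built from degenerate $U$-statistics. It then truncates the spectral expansion of the kernel, applies Donsker's theorem, and controls the errors by repeated use of the Hájek–Rényi inequality.

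The second route, the shortest we know of, views the statistic as a cumulative sum (CUSUM) statistic in a Hilbert space. For $\gamma=1$ the limit then follows from the Hilbert space invariance principle; see [14] and [9, Section 2]. For $\gamma<1$ the weight on the CUSUM process is unbounded, and the ends of the sample need a separate estimate. A weighted result for a closely related statistic and dependent data is [3, Theorem 3.1], which builds on the invariance principle of [2]. On this route most of the work lies in the quoted principle. Even for independent data, its standard proof needs a central limit theorem, tightness of the paths and a reduction to finite dimension.

In this paper, we keep the Hilbert space representation and dispense with both the invariance principle and the separate treatment of the ends of the sample. The statistic is a maximum of only $n-1$ terms, so smoothing it costs a power of $\log n$. The cubes of the influences of the individual observations sum to $O(n^{-\gamma/2})$, which absorbs this cost. One Taylor estimate therefore handles all split points and all eigenvalues at once.

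The tools come from earlier work. The replacement method is Lindeberg's [10]. Chatterjee [5] combined it with a smoothed maximum and applied it to the maximum of a scalar random walk, and his argument is the closest precedent for ours; see also [6]. Smoothing and replacement were used for moving-window change-point statistics in finite dimension in [1, 4]. The hyperbolic cosine of a norm is borrowed from the martingale inequalities of Pinelis [13]. Our contribution is to combine these ideas into a dimension-free proof for the weighted statistics.

Section 1 defines the statistics and states the theorem, and Section 2 concludes. The complete proof is in Appendix A. Appendix B, which that proof does not use, treats arbitrary transforms.

## 1 Test statistics

Let $X_1,X_2,\dots$ be independent non-negative random variables. Under the null hypothesis of no change they have a common distribution function $F$. For $n\ge2$, $a>0$ and a function $A$ on $[0,\infty)$, put

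$$
T_n=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^{\gamma}\frac{k(n-k)}{n}\int_0^\infty\Big(\frac1k\sum_{i=1}^kA(zX_i)-\frac1{n-k}\sum_{i=k+1}^nA(zX_i)\Big)^2e^{-az}\,dz. \tag{1}
$$

The Hankel statistic $\mathcal J_{n,\gamma,a}$ of [12] corresponds to $A(z)=J_0(2\sqrt z)$, where $J_0$ is the Bessel function of order zero. The Laplace statistic $\mathcal L_{n,\gamma,a}$ corresponds to $A(z)=e^{-z}$. In both cases $|A|\le1$.

Let $q(x,y)=\int_0^\infty A(zx)A(zy)e^{-az}\,dz$. By [7, Eq. 6.615] and by direct integration, respectively, this kernel equals

$$
q_{\mathcal J}(x,y)=\frac1a I_0\Big(\frac{2\sqrt{xy}}a\Big)e^{-(x+y)/a},\qquad q_{\mathcal L}(x,y)=\frac1{x+y+a},
$$

where $I_0$ is the modified Bessel function. The centered kernel is

$$
\tilde q(x,y)=q(x,y)-Eq(x,X_2)-Eq(X_1,y)+Eq(X_1,X_2).
$$

Write $\lambda_1\ge\lambda_2\ge\dots\ge0$ for the eigenvalues, with multiplicity, of the integral operator on $L^2(F)$ with kernel $\tilde q$.

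**Theorem 1** (Lukić and Milošević [12]). *Let $X_1,X_2,\dots$ be independent and identically distributed (IID) non-negative random variables, let $a>0$, and let $\gamma\in(0,1]$. Let $(T_n,q)$ be either $(\mathcal J_{n,\gamma,a},q_{\mathcal J})$ or $(\mathcal L_{n,\gamma,a},q_{\mathcal L})$. Then $T_n$ converges in distribution to the almost surely finite random variable*

$$
T=\sup_{0<t<1}\,(t(1-t))^\gamma\,\Big|Eq(X_1,X_1)-Eq(X_1,X_2)+\sum_{j\ge1}\lambda_j\Big(\frac{B_j^2(t)}{t(1-t)}-1\Big)\Big|, \tag{2}
$$

*where $B_1,B_2,\dots$ are independent Brownian bridges.*

Besides Taylor's formula, the proof relies on two textbook results.

- **Spectral theorem.** A positive operator of finite trace on a separable Hilbert space has an orthonormal basis of eigenvectors. For a bounded operator $R$, the operators $R^*R$ and $RR^*$ have the same positive eigenvalues, with the same multiplicities.
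- **Doob's inequality.** If $M$ is a martingale or a non-negative submartingale, in discrete time or with continuous paths, then $E\sup_{t\le s}M_t^2\le4EM_s^2$.

In Appendix A, Doob's inequality is applied only to a scalar Wiener process, to check that the limit process is bounded and continuous.

**Remark 1.** Appendix B of [12] also considers a general function $A$ and a general weight $w(z)\ge0$ in place of $e^{-az}$. Theorem 1 remains true for all Borel $A$ and $w$ with $Eq(X_1,X_1)<\infty$, which is the condition needed to write down (2). If $Eq(X_1,X_1)^{3/2}<\infty$, the proof in Appendix A applies unchanged. Our Appendix B covers the remaining case.

## 2 Conclusion

The limiting null distributions of both statistics follow from an exact computation for Gaussian vectors and one application of Lindeberg's method. The argument also gives a finite-sample comparison with the Gaussian statistic, inequality (11), whose error is bounded uniformly in $F$.

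Independence is essential to the replacement step as written, so the proof does not recover the results for dependent data in [3, 9, 14]. Replacing blocks of observations would be a natural way to try to extend it.

## Appendix A

*Proof of Theorem 1.* Let $H$ be the real Hilbert space $L^2((0,\infty),e^{-az}dz)$. Put $\psi(x)=A(\cdot\,x)-EA(\cdot\,X_1)$ and $Y_i=\psi(X_i)$. The $Y_i$ are IID, centered and bounded in $H$, and $\langle\psi(x),\psi(y)\rangle=\tilde q(x,y)$.

Write $t_k=k/n$. For $1\le k<n$ and $y=(y_1,\dots,y_n)\in H^n$, define

$$
c_{ki}=\frac{\mathbf 1\{i\le k\}-t_k}{\sqrt n\,(t_k(1-t_k))^{(1-\gamma)/2}},\qquad v_k(y)=\sum_{i=1}^nc_{ki}y_i,\qquad N_n(y)=\max_{1\le k<n}\|v_k(y)\|.
$$

The difference of the two averages in (1) equals $\sum_i(\mathbf 1\{i\le k\}-t_k)Y_i/(nt_k(1-t_k))$. Hence

$$
T_n=N_n(Y)^2,\qquad Y=(Y_1,\dots,Y_n).
$$

Step (I) finds the limit when the $Y_i$ are replaced by Gaussian vectors. Step (II) smooths the indicator of $\{N_n\le x\}$, and Step (III) carries out the replacement.

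**Step (I).** Define $R:H\to L^2(F)$ by $(Rh)(x)=\langle\psi(x),h\rangle$, so that $R^*f=E[f(X_1)Y_1]$. Then $RR^*$ is the integral operator with kernel $\tilde q$. The operator $R^*R$ is the covariance operator of $Y_1$, and its trace is $E\|Y_1\|^2$ by Parseval's identity. Discard any zero $\lambda_j$. By the spectral theorem, $R^*R=\sum_j\lambda_j\langle e_j,\cdot\rangle e_j$ for some orthonormal vectors $e_j$, and, as also noted in [12],

$$
\sum_j\lambda_j=E\|Y_1\|^2=Eq(X_1,X_1)-Eq(X_1,X_2)<\infty.
$$

The constants in (2) therefore cancel, leaving

$$
T=\sup_{0<t<1}Z(t),\qquad Z(t)=(t(1-t))^{\gamma-1}\sum_j\lambda_jB_j^2(t). \tag{3}
$$

Take $B_j(t)=W_j(t)-tW_j(1)$, where the $W_j$ are independent Wiener processes that are independent of the sample. Define $G=(G_1,\dots,G_n)$ by

$$
G_i=\sum_j\sqrt{n\lambda_j}\,\big(W_j(t_i)-W_j(t_{i-1})\big)e_j .
$$

The $G_i$ are IID and centered, with covariance operator $R^*R$. Their law does not depend on $n$, and $E\|G_1\|^4\le3(\sum_j\lambda_j)^2$. Thus $\rho=E\|Y_1\|^3+E\|G_1\|^3$ is a finite constant. The increments in $v_k(G)$ telescope, which gives the exact identity

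$$
N_n(G)^2=\max_{1\le k<n}Z(k/n). \tag{4}
$$

By Doob's inequality, $E\sup_{t\le s}B_j^2(t)\le8s+2s^2\le10s$ for $s\le1$. On $[2^{-m-1},2^{-m}]$, $m\ge1$, we have $(t(1-t))^{\gamma-1}\le4\cdot2^{m(1-\gamma)}$. Summing over these intervals and their mirror images about $1/2$ gives

$$
E\sup_{0<t<1}(t(1-t))^{\gamma-1}B_j^2(t)\le K:=80\sum_{m\ge1}2^{-m\gamma}<\infty. \tag{5}
$$

Since $\sum_j\lambda_j<\infty$, the suprema of the terms of $Z$ are almost surely summable. So $Z$ is almost surely bounded and continuous on $(0,1)$, and (3) and (4) give

$$
N_n(G)^2\to T<\infty\quad\text{almost surely}. \tag{6}
$$

**Step (II).** Fix $x\in\mathbb R$ and $\varepsilon>0$. Put $\theta=3\varepsilon^{-1}\log n$ and

$$
\varphi(y)=e^{-u(y)},\qquad u(y)=n^{-2}e^{-\theta x}\sum_{k=1}^{n-1}\cosh\big(\theta\|v_k(y)\|\big).
$$

If $N_n(y)\le x$, then $u(y)\le1/n$. If $N_n(y)>x+\varepsilon$, then $u(y)\ge n^{-2}e^{\theta\varepsilon}/2=n/2$. Since $e^{-n/2}\le1/n$, it follows that

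$$
\mathbf 1\{N_n\le x\}-\frac1n\le\varphi\le\mathbf 1\{N_n\le x+\varepsilon\}+\frac1n. \tag{7}
$$

The function $\varphi$ is smooth on $H^n$, because $\cosh\|v\|$ is an entire function of $\|v\|^2$. For $v,h\in H$ and real $s$,

$$
\cosh\|v+sh\|=\sum_{m\ge0}\frac{\big(\|v\|^2+2s\langle v,h\rangle+s^2\|h\|^2\big)^m}{(2m)!}.
$$

By the Cauchy–Schwarz inequality, the coefficient of $s^r$ in this series is at most, in absolute value, the coefficient of $s^r$ in $\cosh(\|v\|+s\|h\|)$. As $\sinh\le\cosh$, we obtain

$$
\Big|\frac{d^r}{ds^r}\cosh\|v+sh\|\Big|\le\|h\|^r\cosh\|v+sh\|
$$

at $s=0$, and then at every $s$, since $v$ is arbitrary.

Now add $sh$ to the $i$th coordinate of $y$, which adds $sc_{ki}h$ to $v_k(y)$. Put $b_i=\max_k|c_{ki}|$ and $\delta=\theta b_i\|h\|$. The derivatives of $u$ in $s$ satisfy $|u^{(r)}|\le\delta^ru$, and so

$$
|\varphi'''|=\big|u'''-3u'u''+(u')^3\big|\,e^{-u}\le\delta^3(u+3u^2+u^3)e^{-u}\le6\delta^3. \tag{8}
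$$

**Step (III).** Let $Y^{(i)}=(Y_1,\dots,Y_i,G_{i+1},\dots,G_n)$, so that $Y^{(0)}=G$ and $Y^{(n)}=Y$. The vectors $Y^{(i)}$ and $Y^{(i-1)}$ differ only in the $i$th coordinate. Condition on the other coordinates, and regard $\varphi$ as a function of the $i$th coordinate $h$. By (8), it differs from its second-order Taylor polynomial at $h=0$ by at most $(\theta b_i\|h\|)^3$.

This polynomial has the same conditional expectation at $h=Y_i$ and at $h=G_i$. Indeed, both vectors are independent of the other coordinates and have the same mean and covariance operator. Hence $|E\varphi(Y^{(i)})-E\varphi(Y^{(i-1)})|\le\rho\theta^3b_i^3$, and

$$
|E\varphi(Y)-E\varphi(G)|\le\rho\,\theta^3\sum_{i=1}^nb_i^3. \tag{9}
$$

To bound the sum, note that $0<\gamma\le1$ implies

$$
\begin{aligned}
c_{ki}^2&=n^{-1}t_k^{\gamma-1}(1-t_k)^{\gamma+1}\le n^{-\gamma}\,i^{\gamma-1}&&\text{for } i\le k,\\
c_{ki}^2&=n^{-1}t_k^{\gamma+1}(1-t_k)^{\gamma-1}\le n^{-\gamma}(n+1-i)^{\gamma-1}&&\text{for } i>k.
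\end{aligned}
$$

Therefore

$$
\sum_{i=1}^nb_i^3\le\Big(\max_ib_i\Big)\sum_{i=1}^nb_i^2\le n^{-\gamma/2}\cdot2n^{-\gamma}\sum_{i=1}^ni^{\gamma-1}\le\frac2\gamma\,n^{-\gamma/2}. \tag{10}
$$

Combining (7), (9) and (10), once at $x$ and once at $x-\varepsilon$, we obtain

$$
P\big(N_n(G)\le x-\varepsilon\big)-\Delta_n\le P\big(\sqrt{T_n}\le x\big)\le P\big(N_n(G)\le x+\varepsilon\big)+\Delta_n, \tag{11}
$$

where

$$
\Delta_n=\frac2n+\frac{54\,\rho\,(\log n)^3}{\gamma\,\varepsilon^3\,n^{\gamma/2}}\longrightarrow0.
$$

By (6), every limit point of $P(\sqrt{T_n}\le x)$ lies between $P(\sqrt T<x-\varepsilon)$ and $P(\sqrt T\le x+\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that $P(\sqrt{T_n}\le x)\to P(\sqrt T\le x)$ whenever $P(\sqrt T=x)=0$. Thus $T_n\to T$ in distribution. ∎

**Remark 2.** For both transforms, $\|Y_1\|\le2a^{-1/2}$ and $E\|Y_1\|^2\le1/a$. Hence $\rho\le(2+3^{3/4})a^{-3/2}$, and $\Delta_n\to0$ uniformly in $F$. The constants are too large for (11) to give useful critical values at practical sample sizes.

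## Appendix B

*Proof of Remark 1.* Let $H=L^2((0,\infty),w(z)dz)$, and keep the notation of Appendix A. The assumption $Eq(X_1,X_1)<\infty$ gives $E\|Y_1\|^2<\infty$, which is all that (3)–(6) require. Beyond this, the boundedness of $Y_1$ was used only to ensure $\rho<\infty$. This settles the case $Eq(X_1,X_1)^{3/2}<\infty$. The general case follows by a standard truncation.

Let $\xi_1,\dots,\xi_n$ be IID centered square-integrable vectors in $H$, with partial sums $S_k$. Doob's inequality for the submartingale $\|S_k\|$ gives

$$
E\max_{0\le k\le ns}\|S_k-t_kS_n\|^2\le10\,ns\,E\|\xi_1\|^2,\qquad0<s\le1.
$$

Reversing the order of the $\xi_i$ gives the same bound for the maximum over $n-ns\le k\le n$. The summation that led to (5) now yields

$$
EN_n(\xi)^2\le K\,E\|\xi_1\|^2. \tag{12}
$$

For $L>0$, let $Y_i'$ be $Y_i\mathbf 1\{\|Y_i\|\le L\}$ minus its mean. Then $d_L^2=E\|Y_1-Y_1'\|^2\to0$ as $L\to\infty$. Let $(G_i,G_i')$ be IID centered Gaussian vectors in $H\times H$ with the covariance operator of $(Y_1,Y_1')$, constructed as in Step (I). Then $G$ has the same law as before, and $E\|G_1-G_1'\|^2=d_L^2$.

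Since $N_n$ is a seminorm, we may apply (12) to $Y-Y'$ and to $G-G'$ to obtain, for every bounded 1-Lipschitz function $f$,

$$
|Ef(N_n(Y))-Ef(N_n(G))|\le2\sqrt K\,d_L+|Ef(N_n(Y'))-Ef(N_n(G'))|.
$$

The $Y_i'$ are bounded, so Appendix A shows that $N_n(Y')$ and $N_n(G')$ have the same limit law. The last term therefore tends to zero as $n\to\infty$. Letting $L\to\infty$ and using (6), we conclude that $Ef(\sqrt{T_n})\to Ef(\sqrt T)$. Hence $T_n\to T$ in distribution. ∎
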